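# Local port-Hamiltonian tracking of rigid formations with a single damped agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Port-Hamiltonian (pH) control of formations with displacement, distance, bearing and angle constraints is usually analysed with a positive definite dissipation matrix. This paper shows that damping one agent can be enough. Consider an infinitesimally rigid target that affinely spans $\mathbb R^d$, $d\ge2$, and has at least one distance or displacement constraint. One arbitrarily chosen agent knows the constant reference velocity and is damped. The others are frictionless and apply only spring forces. For all spring gains, and almost all values of one scalar gain per agent, the desired shape and velocity are locally asymptotically stable. The convergence is exponential if the constraints fix the orientation. Otherwise the linearization has undamped rotations, and the velocity error of almost every nearby solution is of exact order $t^{-1/2}$. The constraints may be dependent and the graph need not be triangulated. Examples show that the conclusion can fail for exceptional gains and for flexible targets.

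## 1 INTRODUCTION

Formation tracking asks a group of agents to take up a prescribed shape while moving with a prescribed velocity. In the passivity approach [1], an internal feedback damps the velocity error of each agent, and virtual springs and dampers between neighbours enforce the shape.

Li, Sun, van der Schaft and Scherpen [2] gave a pH version of this design for displacement, distance, bearing and angle constraints. Their most general result, Theorem 5 in the arXiv version, allows all four types at once. It gives local asymptotic stability for planar, triangulated, infinitesimally rigid targets whose constraint Jacobian has full row rank. The damping gains in [2] may be semidefinite, but the proofs identify zero dissipation with zero velocity error. This is justified when the closed-loop dissipation matrix is positive definite, that is, of rank $Nd$ for $N$ agents in $\mathbb R^d$. Example 2 below shows that convergence can fail otherwise.

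Several neighbouring results are known.

- With damping at every agent, distance-based formations are locally exponentially stable [3].
- Recent passivity-based designs add collision barriers [4] or equilibrium edge forces [5]. Mixed distance and angle constraints are treated in [6], and a different planar controller attains almost global convergence [7].
- One agent that knows the reference velocity is sufficient if the others use relative velocities [8], [9] or adaptive estimators [10].
- Networks with undamped nodes have been characterized by observability conditions when the springs are linear [11], [12].

The linear theory does not settle the rigid case. A distance-based formation can rotate about a damped agent, and this motion is undamped in the linearization for every choice of gains. We show that it is damped at higher order, because the centripetal force of the rotating group makes the damped agent move.

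The contributions are the following. All stability statements are local in the shape.

- For an infinitesimally rigid, affinely spanning target with a distance or displacement constraint, one damped agent suffices for almost all agent gains, provided that the others are frictionless (Theorem 3). The dissipation matrix then has rank $d$, which is the least possible. The other agents need no velocity measurement, no controller state and no knowledge of the reference. The planarity, triangulation and rank assumptions of [2, Theorem 5] are removed.
- The rate in that theorem is determined. It is exponential if no trivial motion leaves the damped agents at rest. Otherwise the velocity error is of exact order $t^{-1/2}$ for almost every nearby solution.
- For regular targets, rigid or not, we give a necessary and sufficient condition for exponential convergence (Theorem 1). For bounded regular targets we give a geodesic condition for polynomial convergence (Theorem 2). In the rigid case the latter is a Kalman rank condition on the inertia matrix.

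To our knowledge, the results for a singular dissipation matrix are new for rigid formations.

Section 2 introduces the model. Sections 3 and 4 treat regular and rigid targets, respectively. Section 5 contains examples, and Section 6 concludes.

## 2 PRELIMINARIES

### 2.1 Agents and constraints

Let $\mathcal V=\{1,\dots,N\}$, $N\geq2$, and $d\ge2$. Agent $i$ is the pH point mass
$$\dot q_i=p_i/\bar m_i,\qquad \dot p_i=-D_i^r\,p_i/\bar m_i+u_i,\qquad q_i,p_i\in\mathbb R^d,$$
with $\bar m_i>0$ and $D_i^r\ge0$. The target $q^*$ consists of distinct points, and the reference velocity $v^*\in\mathbb R^d$ is constant.

Write $z_{ik}=q_i-q_k$ and $s_{ik}=z_{ik}/|z_{ik}|$, and let a star denote the value at $q^*$. The displacement, distance, bearing and angle errors are
$$z_{ik}-z_{ik}^*,\qquad |z_{ik}|^2-|z_{ik}^*|^2,\qquad s_{ik}-s_{ik}^*,\qquad s_{ik}^Ts_{il}-s_{ik}^{*T}s_{il}^* .$$
Any finite collection of these is stacked in $e(q)$, and $R=\partial e/\partial q$ is the rigidity matrix. Displacement and distance constraints are called *length constraints*.

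**Definition 1.** A *target manifold* is a connected, translation invariant, smooth embedded submanifold $\mathcal Z\subset e^{-1}(0)$ containing $q^*$, such that $T_x\mathcal Z=\ker R(x)$ for all $x\in\mathcal Z$. It is *bounded* if it is compact modulo translations. The target is *regular* if it has a target manifold.

Near a compact part of $\mathcal Z$, the nearest-point projection $\pi$ onto $\mathcal Z$ is smooth. Since $R$ is injective on the normal spaces, we have there
$$|e(x)|\asymp|x-\pi(x)|. \tag{1}$$
Here $\asymp$ means that the ratio lies between two positive constants. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Control law and closed-loop system

Let $\mathcal L\subset\mathcal V$ be a nonempty set of *informed* agents. The control law is
$$u_i=u_i^v-\kappa_i\big[R^T(Ke+D\dot e)\big]_i . \tag{2}$$
The matrix $K$ is diagonal, with one positive spring gain per constraint. The coupling damping $D\ge0$ is constant and may be zero, and $\kappa_i>0$ is the *agent gain*. For informed agents,
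$$u_i^v=D_i^rv^*-D_i^t(\dot q_i-v^*),\qquad D_i^t\geq 0,\quad D_i^r+D_i^t>0 .$$
For all other agents we assume $D_i^r=0$ and set $u_i^v=0$. With $\kappa_i=1$ and a particular $K$, this is the law of [2], with the sign of the term $D_i^rv^*$ chosen so that it compensates the friction.

Introduce the effective masses $m_i=\bar m_i/\kappa_i$ and $M=\operatorname{diag}(m_i)\otimes I_d$. "Almost all $m$" and "almost all agent gains" thus mean the same thing, whatever the physical masses. Let $\Gamma$ be block diagonal with blocks $\Gamma_i=(D_i^r+D_i^t)/\kappa_i$ for $i\in\mathcal L$ and $\Gamma_i=0$ otherwise. In the moving frame $x_i=q_i-tv^*$, the closed loop is
$$M\ddot x+\Delta(x)\dot x+R(x)^TKe(x)=0,\qquad \Delta=\Gamma+R^TDR. \tag{3}$$
This is a pH system with dissipation matrix $\Delta$, and
$$H=\tfrac12\dot x^TM\dot x+V(x),\qquad V=\tfrac12e^TKe,\qquad \dot H=-\dot x^T\Delta\dot x. \tag{4}$$
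The control objective is the set $\mathcal Z\times\{0\}$ of states $(x,\dot x)$. At $\bar x\in\mathcal Z$ the linearization is
$$M\ddot\xi+\Delta(\bar x)\dot\xi+S(\bar x)\xi=0,\qquad S=R^TKR. \tag{5}$$

## 3 FORMATIONS WITH PARTIAL DAMPING

In this section $\mathcal Z$ is any target manifold. Two kinds of motion can escape the dampers. The first kind preserves the constraints, and is described by
$$\mathcal F_x=\ker R(x)\cap\ker\Gamma=\{w\in T_x\mathcal Z:\ w_i=0\text{ for }i\in\mathcal L\}.$$
The second kind consists of vibrations. They are excluded at $x\in\mathcal Z$ by the classical modal condition

**(C1)** There are no $w\ne0$ and $\lambda>0$ with $S(x)w=\lambda Mw$ and $\Delta(x)w=0$.

Condition (C1) is automatic if $D>0$ or $\mathcal L=\mathcal V$.

### 3.1 Exponential convergence

**Lemma 1.** *Assume (C1) at $\bar x$. A solution of (5) satisfies $\int_0^1\dot\xi^T\Delta\dot\xi\,dt=0$ if and only if $(\xi(0),\dot\xi(0))\in\ker R(\bar x)\times\mathcal F_{\bar x}$.*

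*Proof.* Such initial data give $\xi(t)=\xi(0)+t\dot\xi(0)$, which dissipates nothing. Conversely, let $\Delta\dot\xi=0$ on $[0,1]$. Then $M\ddot\xi+S\xi=0$, so
$$\xi=a+tb+\sum_\omega(a_\omega\cos\omega t+b_\omega\sin\omega t).$$
Here $a,b\in\ker R$, and $a_\omega,b_\omega$ lie in the eigenspaces of the pencil $(S,M)$ for distinct eigenvalues $\omega^2>0$. Linear independence of the time functions gives $\Delta b=\Delta a_\omega=\Delta b_\omega=0$. Hence $b\in\mathcal F_{\bar x}$, and (C1) gives $a_\omega=b_\omega=0$. $\square$

Where $\dim\mathcal F_x$ is locally constant, let $\Pi(x)$ be the $M$-orthogonal projection onto $\mathcal F_{\pi(x)}$. It is smooth. Define
$$\eta(x,v)=\big(K^{1/2}e(x),\,M^{1/2}(v-\Pi(x)v)\big),\qquad Y=|\eta(x,\dot x)|.$$

**Lemma 2.** *Let $\mathcal N\subset\mathcal Z$ be compact modulo translations. Suppose that (C1) holds and $\dim\mathcal F_x$ is constant on a neighbourhood of $\mathcal N$ in $\mathcal Z$. There are $\theta\in(0,1)$ and $C_0>0$ such that every solution of (3) starting close enough to $\mathcal N\times\{0\}$ satisfies, for $0\le t\le1$,*
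$$Y(1)\le\theta Y(0)+C_0H(0),\qquad Y(t)\le Y(0)+C_0H(0),\qquad -\dot H\le C_0Y^2. \tag{6}$$

*Proof.* Let $\bar x=\pi(x(0))$. By (1), the initial state is within $O(H(0)^{1/2})$ of $(\bar x,0)$. So on $[0,1]$ the pair $(x-\bar x,\dot x)$ differs by $O(H(0))$ from the solution of (5) with the same initial data. Therefore $\eta=\eta_0+O(H(0))$, where
$$\eta_0=\big(K^{1/2}R(\bar x)\xi,\ M^{1/2}(I-\Pi(\bar x))\dot\xi\big).$$
Multiplying (5) by vectors of $\mathcal F_{\bar x}$ shows that $\Pi(\bar x)\dot\xi$ is constant. Hence $\frac{d}{dt}|\eta_0|^2=-2\dot\xi^T\Delta\dot\xi$.

By Lemma 1, $|\eta_0(0)|^2-|\eta_0(1)|^2$ and $|\eta_0(0)|^2$ are nonnegative quadratic forms in the initial data with the same kernel $\ker R\times\mathcal F_{\bar x}$. They depend continuously on $\bar x$, and the kernel has constant dimension. Compactness gives $|\eta_0(1)|\le\theta|\eta_0(0)|$ with a uniform $\theta<1$. This proves the first two inequalities.

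The third follows from (1), (4), $\Gamma\Pi=0$ and
$$R(x)v=R(x)(v-\Pi v)+\big(R(x)-R(\pi(x))\big)\Pi v.\qquad\square$$

We say that tracking is *locally exponential at $q^*$* if there are $C,a>0$ such that every solution starting near $(q^*,0)$ converges to a point of $\mathcal Z\times\{0\}$ and satisfies $H(t)\le Ce^{-at}H(0)$.

**Theorem 1.** *For a regular target, tracking is locally exponential at $q^*$ if and only if (C1) holds at $q^*$ and $\mathcal F_{q^*}=\{0\}$.*

*Proof.* Together, the two conditions say that no eigenvector of $(S,M)$ lies in $\ker\Delta$. This property is open, so Lemma 2 applies to a compact neighbourhood of $q^*$ in $\mathcal Z$, with $Y^2=2H$. For small $H$, (6) gives
$$H(k+1)^{1/2}\le\tfrac{1+\theta}2H(k)^{1/2}$$
as long as the solution stays near $q^*$. The distance travelled is at most $C\sum_kH(k)^{1/2}\le CH(0)^{1/2}$. Hence a solution starting close enough stays near $q^*$ forever and converges exponentially.

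Conversely, let $w\in\ker\Delta(q^*)$ be an eigenvector, with eigenvalue $\lambda\ge0$. The solution of (5) starting from $(0,w)$ has $\dot\xi=w\cos(\sqrt\lambda t)$ and conserves its energy. So the solution of (3) starting from $(q^*,\varepsilon w)$ has $H(T)/H(0)\to1$ as $\varepsilon\to0$, for each fixed $T$. This excludes a uniform exponential bound. $\square$

### 3.2 Convergence in the presence of undamped motions

Now let $\mathcal Z$ be bounded. Choose $\delta>0$ such that $e$ and $\pi$ are smooth and (1) holds on the closed $\delta$-neighbourhood of $\mathcal Z$. Choose $h_0\in(0,1)$ below the minimum of $V$ on the boundary of that neighbourhood. By (4),
$$\mathcal U=\{(x,\dot x):\operatorname{dist}(x,\mathcal Z)<\delta,\ H<h_0\}$$
is forward invariant, and solutions in it exist for all $t\ge0$. We decrease $h_0$ whenever necessary.

Equip $\mathcal Z$ with the metric induced by $M$. We replace the requirement $\mathcal F_x=\{0\}$ by the weaker condition

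**(C2)** Every geodesic arc of $\mathcal Z$ along which all informed agents are at rest is constant.

This resembles the geometric control condition for damped waves [13]. The proof below combines a contradiction argument of the kind used in that theory with the stiff-spring limit of Rubin and Ungar [14].

**Theorem 2.** *Let $\mathcal Z$ be bounded, let (C1) hold at all its points, and assume (C2). For small $h_0$, every solution in $\mathcal U$ satisfies*
$$H(t)\le\frac{C\,H(0)}{1+tH(0)},\qquad t\ge0. \tag{7}$$
*In particular, $\mathcal Z\times\{0\}$ is locally asymptotically stable.*

*Proof.* We claim that there is $a>0$ such that, for all small $\varepsilon>0$,
$$H(0)=\varepsilon^2\quad\Longrightarrow\quad H(1+1/\varepsilon)\le\varepsilon^2-a\varepsilon^3. \tag{8}$$
Otherwise there are solutions $x_j$ with initial energies $\varepsilon_j^2\to0$ and
$$\int_0^{1+1/\varepsilon_j}\dot x_j^T\Delta(x_j)\dot x_j\,dt=o(\varepsilon_j^3). \tag{9}$$
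We pass to subsequences and translate solutions without further comment.

*Step 1: vibrations are negligible.* We show that
$$\sup_{0\le t\le1/\varepsilon_j}\big(|e(x_j)|+|R(x_j)\dot x_j|\big)=o(\varepsilon_j). \tag{10}$$
Take any $t_j\in[0,1/\varepsilon_j]$. We may assume that $\bar x_j=\pi(x_j(t_j))$ converges to some $\bar x$. By (1), (3) and (4), the functions
$$\xi_j(t)=\big(x_j(t_j+t)-\bar x_j\big)/\varepsilon_j$$
are bounded in $C^2[0,1]$. They converge in $C^1$ to a solution $\xi$ of (5), which dissipates nothing by (9). Lemma 1 gives $R(\bar x)\xi(0)=R(\bar x)\dot\xi(0)=0$. These two vectors are the limits of $e(x_j)/\varepsilon_j$ and $R(x_j)\dot x_j/\varepsilon_j$ at time $t_j$. This proves (10).

*Step 2: the slow motion is a geodesic.* Put $y_j(s)=x_j(s/\varepsilon_j)$ for $s\in[0,1]$. Then $y_j'$ is uniformly bounded, and
$$My_j''=-\varepsilon_j^{-2}R^TKe-f_j,\qquad f_j=\varepsilon_j^{-2}\Delta\dot x_j .$$
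Since $|\Delta v|^2\le Cv^T\Delta v$, (9) gives $\int_0^1|f_j|^2ds\to0$.

Let $P(x)$ be the $M$-orthogonal projection onto $T_{\pi(x)}\mathcal Z$, and put $w_j=P(y_j)y_j'$. Using $PM^{-1}=M^{-1}P^T$, we get
$$w_j'=dP(y_j)[y_j']\,y_j'-\varepsilon_j^{-2}M^{-1}(RP)^TKe-PM^{-1}f_j .$$
The matrix $RP$ vanishes on $\mathcal Z$, so it is $O(|e|)$. By (10), the middle term tends to zero uniformly. Thus $w_j'$ is bounded in $L^2$, and $w_j$ converges uniformly.

Moreover, $|v-P(x)v|\le C(|R(x)v|+|e(x)||v|)$, so (10) gives $y_j'-w_j\to0$ uniformly. Consequently $y_j$ converges in $C^1$ to a curve $y$ in $\mathcal Z$ with
$$y''=dP(y)[y']\,y' .$$
Differentiating $y'=P(y)y'$ now gives $P(y)y''=0$. Hence $y$ is a geodesic.

By (10) and the normalization of the energy, $\frac12y'(0)^TMy'(0)=1$. By (9),
$$\int_0^1y_j'^T\Gamma y_j'\,ds=\varepsilon_j^{-1}\int_0^{1/\varepsilon_j}\dot x_j^T\Gamma\dot x_j\,dt\to0,$$
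so $\Gamma y'=0$. This contradicts (C2) and proves (8).

*Step 3: iteration.* If $H(0)>0$, then $H$ stays positive by uniqueness of solutions. Set $t_0=0$ and $t_{k+1}=t_k+1+H(t_k)^{-1/2}$. Since $H\le1$, (8) gives
$$\frac1{H(t_{k+1})}\ge\frac1{H(t_k)}+\frac a{H(t_k)^{1/2}}\ge\frac1{H(t_k)}+\frac a2(t_{k+1}-t_k).$$
For $t\in[t_k,t_{k+1}]$ we have $t-t_k\le2/H(t_k)$. Therefore
$$\frac1{H(0)}+\frac{at}2\le\frac{1+a}{H(t_k)}\le\frac{1+a}{H(t)},$$
which is (7). $\square$

The next result shows that (7) is sharp. It does not use (C2).

**Proposition 1.** *Let $\mathcal Z$ be bounded, let (C1) hold at all its points, and let $\dim\mathcal F_x=r>0$ be constant. For small $h_0$, almost every solution in $\mathcal U$ satisfies*
$$Y(t)\le CH(t),\qquad H(t)\ge c/t\qquad\text{for all large }t. \tag{11}$$

*Proof.* Apply Lemma 2 with $\mathcal N=\mathcal Z$. Write $H_k=H(k)$ and $Y_k=Y(k)$, and put $\theta_1=(1+\theta)/2$ and $\chi=2C_0/(1-\theta)$.

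Suppose that $Y_k<\chi H_k$ for some $k$. Then (6) gives $H_{k+1}\ge H_k-CH_k^2$. For small $h_0$ it also gives
$$Y_{k+1}\le\theta_1\chi H_k<\chi H_{k+1}.$$
So the inequality persists, and $1/H_{k+1}\le1/H_k+C$ from then on. Together with the second inequality in (6), this yields (11).

In the remaining case, $Y_k\ge\chi H_k$ for all $k$. Then $Y_{k+1}\le\theta_1Y_k$ and $H_k=O(\theta_1^k)$. The state therefore converges to some $a\in\mathcal Z\times\{0\}$ with error $O(\beta^k)$, where $\beta=\theta_1^{1/2}\in(\theta,1)$. We show by the standard Lyapunov–Perron argument that these solutions form a null set.

Let $\Phi$ be the time-one map and fix $a_0\in\mathcal Z\times\{0\}$. The matrix $d\Phi(a_0)$ is unipotent on $\ker R\times\mathcal F$. By the proof of Lemma 2, it has spectral radius at most $\theta$ on the quotient. Its stable spectral projection $P^s$ thus has rank $2Nd-\dim\mathcal Z-r$.

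On the space of sequences with norm $\sup_k\beta^{-k}|\zeta_k|$, consider the $C^1$ map
$$(a,\zeta)\mapsto\Big(P^s\zeta_0,\ \big(\zeta_{k+1}-\Phi(a+\zeta_k)+a\big)_{k\ge0}\Big),\qquad a\in\mathcal Z\times\{0\}.$$
Its derivative in $\zeta$ at $(a_0,0)$ is an isomorphism: one solves the stable part forward from $k=0$ and the unipotent part backward from infinity. By the implicit function theorem, the orbits $a+\zeta_k$ with $a$ near $a_0$ and $\zeta$ small are parametrized in a $C^1$ way by $(a,P^s\zeta_0)$. There are $2Nd-r$ parameters, so the initial points form a null set.

Countably many such neighbourhoods cover $\mathcal Z\times\{0\}$. Each solution of the remaining case enters one of the corresponding null sets at an integer time. Since $\Phi$ is a local diffeomorphism, the proof is complete. $\square$

## 4 RIGID FORMATIONS

Let $U\subset\mathbb R^d$ be the span of the desired vectors $z_{ik}^*$ and $s_{ik}^*$ that occur in displacement and bearing constraints. The *trivial transformations* are the maps $x_i\mapsto\sigma Qx_i+b$, where $Q$ is a rotation fixing $U$ pointwise and $\sigma>0$. If a length constraint is present, we require $\sigma=1$. From now on, $\mathcal Z$ is the orbit of $q^*$ under these maps.

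**Definition 2.** The target is *infinitesimally rigid* if $\ker R(q^*)=T_{q^*}\mathcal Z$. The elements of this space are the *trivial motions*.

This covers infinitesimal distance, bearing and angle rigidity. It also covers the setting of [2, Theorem 5], in which only translations are trivial. A trivial transformation multiplies $e$ by a constant invertible matrix. Hence the orbit of an infinitesimally rigid target is a target manifold.

Undamped rotations are treated under the following assumption.

**Assumption 1.** The target is infinitesimally rigid, affinely spans $\mathbb R^d$, and has a length constraint.

Then $\mathcal Z$ is bounded, $V$ is invariant under trivial transformations, and $\dim\mathcal F_x$ is constant. The trivial motions are $w_i=b+\Omega q_i^*$, with $\Omega$ skew and $\Omega U=0$.

### 4.1 Rotations

Let $n=\dim U^\perp$ and $m_0=\sum_im_i$, and let $c^*=\sum_im_iq_i^*/m_0$ be the centre of mass. Let $\rho_i$ be the orthogonal projection of $q_i^*-c^*$ onto $U^\perp$. Define, on $U^\perp$,
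$$\Sigma=\sum_im_i\rho_i\rho_i^T,\qquad \mathcal W=\operatorname{span}\{\Sigma^k\rho_i:\ i\in\mathcal L,\ k\ge0\}.$$

**Lemma 3.** *Under Assumption 1, (C2) holds if and only if*
$$\dim\mathcal W\ge n-1. \tag{12}$$

*Proof.* A smooth curve in $\mathcal Z$ has the form $x_i(s)=b(s)+Q(s)(q_i^*-c^*)$. We regard $Q$ as acting on $U^\perp$, and by symmetry we may take $Q(0)=I$. The curve is a geodesic exactly when $Mx''$ is orthogonal to all infinitesimal translations and admissible rotations, that is, when
$$b''=0,\qquad Q''\Sigma Q^T=Q\Sigma Q''^T. \tag{13}$$

Suppose that the informed agents are at rest. Then $b$ is affine and stays at constant distance from a fixed point, so it is constant. Hence the space
$$F=\{w\in U^\perp:\ Q(s)w=w\text{ for all }s\}$$
contains $\rho_i$ for $i\in\mathcal L$. For $w\in F$ we have $Q^Tw=w$ and $Q''^Tw=0$, so (13) gives $Q''\Sigma w=0$. Thus $Q\Sigma w$ is affine and of constant length, which means that $\Sigma w\in F$. It follows that $\mathcal W\subset F$. Under (12), the rotation $Q$ fixes a hyperplane pointwise, so $Q=I$.

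If (12) fails, the orthogonal complement of $\mathcal W$ in $U^\perp$ contains two orthonormal eigenvectors of $\Sigma$. Uniform rotation about $c^*$ in their plane satisfies (13) and fixes the informed agents. It is nonconstant because $q^*$ spans $\mathbb R^d$. $\square$

For one informed agent and only distance and angle constraints, (12) has a simple meaning. In the plane, the agent must not be at the centre of mass. In space, it must not lie on a principal axis of inertia.

### 4.2 Vibrations and generic gains

We now show that (C1) and (12) hold for almost all $m$. Both facts rest on one algebraic lemma. Recall that a vector is *cyclic* for an operator if its iterates span the space.

**Lemma 4.** *Every basis of a Euclidean space $X$ of dimension $\nu\ge1$ can be ordered as $y_1,\dots,y_\nu$ so that the following hold.*

*(a) For some $\mu_k>0$, the vector $\sum_k\mu_ky_k$ is cyclic for $\sum_k\mu_ky_ky_k^T$.*

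*(b) For some, possibly different, $\mu_k>0$, the operator $\sum_{k<\nu}\mu_ky_k(y_k-y_\nu)^T$ has $\nu-1$ positive eigenvalues and a simple zero eigenvalue.*

*Proof.* Let $X_l=\operatorname{span}(y_1,\dots,y_l)$. Define $h_l\in X_l$ by $h_l^Ty_k=1$ for $k\le l$, with $h_0=0$. We choose the order recursively so that
$$c_k^l:=1-h_l^Ty_k>0\qquad\text{for all }k>l. \tag{14}$$
This is true for $l=0$. Given $l$, let $\hat y_k$ be the component of $y_k$ orthogonal to $X_l$. Take as number $l+1$ a remaining vector that maximizes $|\hat y_k|/c_k^l$. Then
$$h_{l+1}=h_l+c_{l+1}^l\,\hat y_{l+1}/|\hat y_{l+1}|^2. \tag{15}$$
The remaining $\hat y_k$ are linearly independent, so the Cauchy–Schwarz inequality is strict. For $k>l+1$ it gives
$$c_k^{l+1}>c_k^l-c_{l+1}^l|\hat y_k|/|\hat y_{l+1}|\ge0 .$$
This proves (14).

(a) Suppose that $h_l$ is cyclic on $X_l$ for $A_l=\sum_{k\le l}\mu_ky_ky_k^T$, which is invertible there. By (14) and (15), $h_{l+1}$ is cyclic for $A_l\oplus0$ on $X_{l+1}$. It remains cyclic for $A_{l+1}$ if $\mu_{l+1}>0$ is small. By induction, $h_\nu$ is cyclic for $A_\nu$. So is $A_\nu h_\nu=\sum_k\mu_ky_k$.

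(b) Let $T=[(y_k-y_\nu)^Ty_j]_{k,j<\nu}$. The eigenvalues in question are those of $\operatorname{diag}(\mu)T$, together with one zero. Let $G_l$ be the Gram matrix of $y_1,\dots,y_l$. By the matrix determinant lemma, the leading principal minor of $T$ of order $l$ is $c_\nu^l\det G_l>0$.

We finish with the argument of Fisher and Fuller [15]. Suppose that the leading $l\times l$ block of $\operatorname{diag}(\mu)T$ has distinct positive eigenvalues. For $\mu_{l+1}=0$, the next block has these eigenvalues and zero. For small $\mu_{l+1}>0$, its eigenvalues remain real and distinct. They are all positive, because its determinant is positive. $\square$

In the rest of this subsection, $R$ and $S$ are evaluated at $q^*$. Note that $S$ does not depend on $m$. Let $E_i:\mathbb R^d\to\mathbb R^{Nd}$ be the inclusion of the $i$th block. For $\mathcal A\subset\mathcal V$, let $w_{\mathcal A}$ collect the blocks of $w$ indexed by $\mathcal A$.

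A *mode hidden from $\mathcal A$* is a vector $w\neq0$ with $w_{\mathcal A}=0$ and $Sw=\lambda Mw$ for some $\lambda>0$. We say that $\mathcal A$ *detects* an agent $i\notin\mathcal A$, for the masses $m$, if
$$w\in\ker R,\quad w_{\mathcal A}=0,\quad Mw-E_if\perp\ker R\qquad\Longrightarrow\qquad f=0. \tag{16}$$
In mechanical terms, every nonzero force applied at $i$ to the constrained formation accelerates some agent of $\mathcal A$.

**Lemma 5.** *If $\mathcal A$ detects $i$ for almost all $m$, then for almost all $m$ every mode hidden from $\mathcal A$ has $w_i=0$.*

*Proof.* Fix $m$ satisfying (16), and consider the rational matrix
$$G(\lambda)=\lambda(\lambda M-S)^{-1}E_i .$$
Expansion in $M$-orthonormal eigenvectors shows that $G$ has a finite limit at $0$. It also shows that $w=G(0)f$ satisfies $w\in\ker R$ and $Mw-E_if\perp\ker R$. By (16), the submatrix $G_{\mathcal A}(0)$ is injective. Hence $G_{\mathcal A}(\lambda)$ is injective outside a finite set $\Lambda$, in which we include the eigenvalues of $(S,M)$.

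Replace $m_i$ by $m_i+\tau>0$, and suppose that there is a mode hidden from $\mathcal A$ with $w_i\ne0$. In terms of the original $M$,
$$(\lambda M-S)w=-\tau\lambda E_iw_i. \tag{17}$$
If $\lambda\notin\Lambda$, then $w=-\tau G(\lambda)w_i$. This forces $\tau\ne0$ and $G_{\mathcal A}(\lambda)w_i=0$, a contradiction. So $\lambda\in\Lambda$.

Let $w,w'$ solve (17) with the same $\lambda$ and with $\tau\ne\tau'$. Symmetry of $\lambda M-S$ gives $w_i^Tw_i'=0$. Hence at most $d|\Lambda|$ values of $\tau$ are exceptional.

Almost every line parallel to the $m_i$-axis contains a point satisfying (16), and so meets the exceptional set in finitely many points. That set is semialgebraic, hence measurable. Fubini's theorem completes the proof. $\square$

**Proposition 2.** *Fix $K$ and $\mathcal L\neq\emptyset$. Suppose that $\mathcal F_{q^*}=\{0\}$ or that Assumption 1 holds. Then, for almost all $m$, no mode is hidden from $\mathcal L$. Under Assumption 1, moreover, $\dim\mathcal W=n$ for almost all $m$.*

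*Proof.* We show that every $\mathcal A$ with $\mathcal L\subset\mathcal A\subsetneq\mathcal V$ detects, for almost all $m$, some agent $i\notin\mathcal A$ that does not depend on $m$. Lemma 5 then enlarges $\mathcal A$ one agent at a time until $\mathcal A=\mathcal V$, which proves the first assertion.

It suffices to deduce $w=0$ from the hypotheses in (16), since orthogonality to translations then gives $f=0$. If $\mathcal F_{q^*}=\{0\}$, this is immediate for every $i$.

Under Assumption 1, let $1\in\mathcal L$ and put
$$X=\big(U+\operatorname{span}\{q_k^*-q_1^*:k\in\mathcal A\}\big)^\perp .$$
Let $y_k$ be the projection of $q_k^*-q_1^*$ onto $X$. These vectors span $X$ and vanish for $k\in\mathcal A$. A trivial motion with $w_{\mathcal A}=0$ has the form $w_k=\Omega y_k$, with $\Omega$ skew on $X$. If $X=\{0\}$, we are done.

Otherwise, select a basis among the $y_k$ and order it as in Lemma 4. Let $i$ be the agent giving its last vector. For every skew $\Omega'$ on $X$, the motion $w_k'=\Omega'(y_k-y_i)$ is trivial and vanishes at $i$. Testing (16) against it gives $\operatorname{tr}(\Omega'^T\Omega B)=0$, where
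$$B=\sum_km_ky_k(y_k-y_i)^T .$$
Thus $\Omega B$ is symmetric, that is, $\Omega B+B^T\Omega=0$.

On skew operators, the map $\Omega\mapsto\Omega B+B^T\Omega$ has the eigenvalues $\beta_a+\beta_b$, $a<b$, where the $\beta_a$ are the eigenvalues of $B$. Its determinant is a polynomial in $m$. By Lemma 4(b), this polynomial is nonzero at a point where the masses outside the basis vanish. Hence $\Omega=0$ for almost all $m$, as required.

For the last assertion we may assume $n\ge1$. Let now $y_k$ be the projection of $q_k^*-q_1^*$ onto $U^\perp$. Put $b=\sum_km_ky_k$ and $A=\sum_km_ky_ky_k^T$. Then
$$\rho_1=-b/m_0,\qquad\Sigma=A-bb^T/m_0 .$$
So the iterates of $\rho_1$ under $\Sigma$ span the same space as those of $b$ under $A$. The polynomial $\det[b,Ab,\dots,A^{n-1}b]$ in $m$ is not identically zero, by Lemma 4(a). $\square$

### 4.3 Formation tracking with a single informed agent

We can now state the main result.

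**Theorem 3.** *Consider an infinitesimally rigid target in $\mathbb R^d$, $d\geq2$, with any mixture of displacement, distance, bearing and angle constraints. Fix the physical masses, the spring gains $K$ and a nonempty set $\mathcal L$ of informed agents, all other agents being frictionless. For almost all agent gains $\kappa$, the control law (2) has the following properties for every $D\ge0$, including $D=0$, and all $\Gamma_i>0$, $i\in\mathcal L$.*

*(a) If no nonzero trivial motion vanishes on $\mathcal L$, tracking is locally exponential at $q^*$.*

*(b) If the target affinely spans $\mathbb R^d$ and has a length constraint, then $\mathcal Z\times\{0\}$ is locally asymptotically stable and (7) holds. In particular, any single informed agent suffices.*

*(c) If the hypothesis of (b) holds and that of (a) fails, then almost every solution starting near $\mathcal Z\times\{0\}$ satisfies, as $t\to\infty$,*
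$$\max_{k\in\mathcal V}|\dot q_k-v^*|\asymp t^{-1/2},\qquad |e|=O(t^{-1}),\qquad \max_{i\in\mathcal L}|\dot q_i-v^*|=O(t^{-1}).$$

*If $D>0$ or $\mathcal L=\mathcal V$, then (a) holds for all $\kappa$, and (b) and (c) hold for all $\kappa$ satisfying (12).*

*Proof.* Choose $m$ outside the null sets of Proposition 2. These sets do not depend on $D$ or on the matrices $\Gamma_i$. Since $\Delta w=0$ implies $w_{\mathcal L}=0$, condition (C1) holds at $q^*$. Part (a) follows from Theorem 1.

In (b), invariance of $V$ shows that the stiffness matrix at any point of $\mathcal Z$ is $(I_N\otimes Q)S(q^*)(I_N\otimes Q)^T$, for the corresponding rotation $Q$. So no mode is hidden from $\mathcal L$ at any point of $\mathcal Z$, and (C1) holds everywhere. Proposition 2 and Lemma 3 give (C2). Theorem 2 now applies.

In (c), $\dim\mathcal F_x$ is a positive constant. By (7) and (11), almost every solution has $H\asymp t^{-1}$ and $Y=O(t^{-1})$. The quantity $Y$ bounds $|e|$ and $|\Gamma\dot x|$ up to constants. Thus $V=O(t^{-2})$, and the kinetic energy is of exact order $t^{-1}$.

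For the last statement, (C1) is automatic, so Proposition 2 is not needed. $\square$

**Remark 1.** In the setting of [2, Theorem 5], only translations are trivial, so part (a) applies to every nonempty $\mathcal L$. Taking $\mathcal L=\mathcal V$ gives that theorem with an exponential rate and without its planarity, triangulation and rank assumptions. This special case is close to [3]. Taking $|\mathcal L|=1$ and $D=0$ removes every damper but one. The exceptional sets are semialgebraic and null, so the good gains contain an open dense set. They can be chosen arbitrarily close to $\kappa_i=1$.

**Remark 2.** The amount of damping is minimal. If a dissipation matrix has rank less than $d$ at $q^*$, it annihilates a translation, and uniform drift in that direction solves (3).

Without a length constraint, a single informed agent $1$ never suffices, because $x_k=q_1^*+(1+\varepsilon t)(q_k^*-q_1^*)$ solves (3). In that case part (a) shows that any two informed agents suffice, for almost all gains, for all infinitesimally rigid planar targets and for infinitesimally bearing rigid targets in any dimension.

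**Remark 3.** The initial velocity errors need not be small. Replacing $(K,D,\Gamma)$ by $(\alpha^2K,\alpha D,\alpha\Gamma)$ only rescales time in (3). For large $\alpha$, the region of attraction therefore contains any prescribed bounded set of initial velocities, provided that the initial shape is close to the target.

## 5 EXAMPLES

**Example 1: the rotation law in the plane.** Let $d=2$ and $U=\{0\}$, and suppose that Assumption 1 and (C1) hold, the latter on all of $\mathcal Z$. Take $\mathcal L=\{1\}$ and $\Gamma_1=\gamma I$. Put
$$\varrho=|q_1^*-c^*|,\qquad I_1=\sum_km_k|q_k^*-q_1^*|^2 .$$
Consider a solution satisfying (11). Then $\Pi\dot x$ is a rotation about agent $1$, at a rate $\omega$ with $\omega^2\asymp H$. Both $\dot x-\Pi\dot x$ and $x-\pi(x)$ are $O(\omega^2)$.

Let $p_0=\sum_km_k\dot x_k$ and $J=\sum_km_k(x_k-x_1)\times\dot x_k$. The coupling forces have zero resultant and zero moment, so
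$$\dot p_0=-\gamma\dot x_1,\qquad \dot J=-\dot x_1\times p_0 .$$
Furthermore,
$$J=I_1\omega+O(\omega^2),\qquad |p_0|=m_0\varrho|\omega|+O(\omega^2),\qquad \dot x_1=O(\omega^2).$$

If $\varrho=0$, then $\dot J=O(J^4)$, and hence $H(t)\ge ct^{-2/3}$. In this planar setting, (12) is therefore necessary as well as sufficient for (7).

If $\varrho>0$, then $|\omega|\asymp t^{-1/2}$. Let $\phi$ be the polar angle of $p_0$, and let $\psi$ be that of the vector from agent $1$ to the centre of mass. Then $\phi-\psi$ is bounded, $\dot\phi=O(\omega)$, and $\dot\psi=\omega+O(\omega^2)$. From $\dot J=-|p_0|^2\dot\phi/\gamma$ we obtain
$$\frac d{dt}\frac1J=\vartheta\dot\phi+O(t^{-1}),\qquad \vartheta=\frac{m_0^2\varrho^2}{\gamma I_1^2}.$$
So $1/J=\vartheta\psi+O(\log t)$, and $\psi\dot\psi\to1/(\vartheta I_1)$. This gives
$$|\psi(t)|\sim\frac{\sqrt{2\gamma I_1t}}{m_0\varrho}.$$
The shape and the velocities converge, but the formation turns through an unbounded angle. The leading term does not depend on the initial state, on $K$ or on $D$.

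**Example 2: exceptional gains exist.** Take the regular unit tetrahedron with six distance constraints, equal spring gains $k_0$ and equal effective masses $m_1$. Let the apex be the only informed agent. Then $\Sigma$ is a multiple of the identity, so (12) fails.

Let the base be an equilateral triangle of side $\ell>1$, with $\ell$ close to $1$, rotating about its axis at the rate given by
$$m_1\omega^2=6k_0(\ell^2-1).$$
Let the apex rest on the axis, at unit distance from the base agents. This solves (3) for every $D$. Its energy is constant and tends to zero as $\ell\to1$. So the target is not asymptotically stable, even when every edge is damped.

**Example 3: rigidity cannot be dropped.** Take a planar star with a hub and four leaves, with unit distance constraints of gain $k_0$. The constraints are independent and the target manifold is bounded. Choose any single informed agent.

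Let three uninformed leaves circle the hub at a small common rate $\omega$, at radii $r_k$ given by $m_k\omega^2=2k_0(r_k^2-1)$. If the masses are nearly equal, the three numbers $m_kr_k$ satisfy the triangle inequalities. The directions of these leaves can then be chosen so that their forces on the hub cancel. The hub stays at rest, and so does the fourth leaf, placed at unit distance from it. This gives nondecaying solutions of arbitrarily small energy for an open set of gains and every $D$.

## 6 CONCLUSIONS

For an infinitesimally rigid, affinely spanning formation with a length constraint, the pH spring law achieves local formation and velocity tracking with one damped agent, for almost all agent gains. The other agents are frictionless and need only relative positions. The convergence is exponential when the constraints fix the orientation. Otherwise it is produced by nonlinear terms, and the velocity error of almost every nearby solution is of exact order $t^{-1/2}$.

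The results are local in the shape and assume a constant reference velocity. We have not classified the exceptional cases in which (12) fails, where slower convergence may still occur.
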